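# Near-Optimal Trade-offs between Throughput and Mixing in Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized federated learning, the overlay determines both how long a communication round lasts and how many rounds the silos need to mix their models. Marfoq, Xu, Neglia, and Vidal expressed the first quantity as a max-plus cycle time and approximated its minimum within a factor $3N$ for $N$ silos with symmetric metric delays. They left the second quantity, and the choice of the consensus weights, for future work. We show that the whole trade-off can be approximated within an absolute constant. Given an edge-capacitated network whose delays satisfy the directed triangle inequality, and any bound $K$, we compute in polynomial time an overlay and a doubly stochastic consensus matrix that mixes in $K$ rounds, with cycle time at most a constant times the best possible. In node-capacitated networks, an overlay of bounded degree mixes in $O(K+\log N)$ rounds. It loses a constant factor in cycle time for geographic delays, and a factor $O(\log N)$ in general. Without the triangle inequality, approximating the minimal cycle time within $N^{1-\varepsilon}$ is NP-hard.

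## 1 Introduction

In cross-silo federated learning, a group of organizations trains a common model without pooling data. The silos can do without a central server by averaging their models along the links of an *overlay*. Which averaging policy trains fastest is one of the open questions listed in [2]. Training time is the duration of a round multiplied by the number of rounds, and the overlay affects both.

Marfoq et al. [1] gave a precise model of the first factor. Synchronous training is a linear system in the max-plus algebra [5], so the average duration of a round, called the *cycle time*, is the largest mean delay of a circuit of the overlay. They proved that minimizing it over directed overlays is NP-hard, and that a Christofides ring is a $3N$-approximation for symmetric metric delays. We know of no better published guarantee. A ring, however, needs order $N^2$ rounds to mix. Their conclusion proposes to add links that improve connectivity at no cost in throughput, and to optimize the consensus weights.

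Work on the second factor uses other descriptions of the network. The fastest mixing chain of [6] optimizes weights on a given graph. MATCHA [7] and the topologies of [8] measure communication by node degrees. The designs of [9, 10] account for shared bandwidth or broadcast scheduling. These models leave out a distinctive feature of the cycle time: a slow link costs little if every circuit through it contains many fast links. As a result, whether a link is affordable depends on the rest of the overlay.

We optimize the overlay and the weights together in the model of [1]. For every bound on the mixing time, our algorithm minimizes the cycle time of an edge-capacitated network up to an absolute constant (Proposition 3.1). Delays need not be symmetric. It follows that every training-time bound of the form "cycle time times an increasing function of the mixing time" can be minimized up to a constant. It also follows that mixing in $N$ rounds never costs more than a constant factor in throughput (Proposition 3.2). A sparse version of the construction handles congested access links (Proposition 3.4).

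Several ingredients have precedents. A single chain of nearby silos that amortizes slow links appears in [1], in an example where rings perform badly. Extracting a flow of low congestion from a rapidly mixing chain goes back to Sinclair [11]. Directed paths are used to accelerate mixing in lifted Markov chains [12], and our wiring resembles the star-shaped pseudo-lifting of [13]. Lifting may create as many copies of a node as it needs, whereas each of our silos holds one model and occupies one position. Our main step is to show that any fast, rapidly mixing design forces the network to contain enough *disjoint* chains at all delay scales at once, and that a greedy procedure finds them.

## 2 Problem Formulation

### 2.1 Training and Mixing Time

Let $\mathcal V$ be a set of $N\ge2$ silos. An overlay $\mathcal G$ is a strongly connected digraph on $\mathcal V$. In each round of decentralized periodic averaging SGD [3], every silo performs a fixed number $s$ of local steps and then sets $w_i\leftarrow\sum_j A_{ij}w_j$. The consensus matrix $A$ is nonnegative and doubly stochastic. For $i\ne j$, the entry $A_{ij}$ can be positive only if $(j,i)$ is an arc of $\mathcal G$. We call the pair $(\mathcal G,A)$ a *design*.

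Let $J$ be the matrix with all entries $1/N$. The *mixing time* of $A$ is

$$\kappa(A)=\min\{k\ge1:\ A^k\ge J/2\ \text{ entrywise}\}.$$

After $\kappa(A)$ averaging steps, every silo has at least half of its fair weight in the model of every silo. This is the mixing time in separation distance. Up to a factor 4, it is the number of rounds needed to halve the disagreement among the silos in all $\ell_p$ norms (Appendix A). In particular, it supplies the contraction window required by convergence analyses such as [4].

### 2.2 Delays and Cycle Time

Any two silos may communicate. Following [1], an arc $(i,j)$ of the overlay has delay

$$d_o(i,j)=sT_c(i)+l(i,j)+\frac{M}{\min\left\{\frac{C_{\rm UP}(i)}{\deg^{\rm out}(i)},\ \frac{C_{\rm DN}(j)}{\deg^{\rm in}(j)},\ \mathrm{bw}(i,j)\right\}}.$$

Here $T_c(i)$ is the time of a local step, $l$ the latency, $M$ the model size, $C_{\rm UP}$ and $C_{\rm DN}$ the access capacities, and $\mathrm{bw}$ the bandwidth available in the core network. With $\tau_0=\max_i sT_c(i)$, the cycle time is

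$$\tau(\mathcal G)=\max\Big\{\tau_0,\ \max_\gamma \frac{d_o(\gamma)}{|\gamma|}\Big\},$$

where $\gamma$ ranges over the circuits of $\mathcal G$ and $|\gamma|$ counts arcs.

Put $d_c(i,j)=sT_c(i)+l(i,j)+M/\mathrm{bw}(i,j)$, which we assume positive for $i\neq j$. The network is *edge-capacitated* if the access links can be ignored, so that $d_o=d_c$. Otherwise it is *node-capacitated*. We call it *metric* if $d_c(i,j)\le d_c(i,k)+d_c(k,j)$ for all distinct $i,j,k$. We do not require symmetry.

### 2.3 Optimization Problem

> **Minimal Cycle Time with a Mixing Constraint**
>
> **Input:** the network parameters and an integer $K\ge1$.
>
> **Output:** a design $(\mathcal G,A)$ with $\kappa(A)\le K$ and minimal cycle time.

We write $\tau^*(K)$ for the optimum. The nonincreasing function $\tau^*$ is the trade-off between throughput and mixing.

Every overlay supports a matrix with finite mixing time. To obtain one, add up circuits that cover all arcs, scale the sum down, and put the remaining weight on the diagonal. Hence for large $K$, $\tau^*(K)$ equals the optimum of the Minimal Cycle Time problem (MCT) of [1], which we denote by $\tau^*(\infty)$.

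## 3 Theoretical Results and Algorithms

Table 1 summarizes the results. The algorithm is given in Appendix B and the proofs in Appendix C. All constants hidden in $O(\cdot)$ are absolute.

**Table 1.** Guarantees in polynomial time.

| Network | Conditions | Mixing time | Cycle time relative to the optimum |
|---|---|---|---|
| Edge-capacitated | metric | at most $K$ | $O(1)$ (Prop. 3.1) |
| Node-capacitated | metric, geographic | $O(K+\log N)$ | $O(1)$ (Prop. 3.4) |
| Node-capacitated | metric | $O(K+\log N)$ | $O(\log N)$ (Prop. 3.4) |
| Edge-capacitated | none | unconstrained | $N^{1-\varepsilon}$ is NP-hard (Prop. 3.3) |

We use one subroutine from the literature. In the *rooted $k$-tour problem* we are given nonnegative arc costs satisfying the directed triangle inequality, a root, and an integer $k$. We seek a cheapest closed walk through the root that visits at least $k$ vertices.

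**Fact** ([14]). *The rooted $k$-tour problem has a polynomial-time $\alpha$-approximation algorithm for an absolute constant $\alpha$.*

For symmetric costs this already follows from [15]. For asymmetric costs, the earlier results [16, 17] give $\alpha=O(\log N)$. We keep the dependence on $\alpha$ explicit. For statements about the existence of designs, one can take $\alpha=1$ by exhaustive search.

### 3.1 Edge-capacitated networks

**Proposition 3.1.** *In a metric edge-capacitated network, for every $K\ge1$, Algorithm 1 computes in polynomial time a design with*

$$\kappa(A)\le K\qquad\text{and}\qquad \tau(\mathcal G)=O(\alpha)\,\tau^*(K).$$

An example explains the construction. Suppose that $q\le N/2$ silos share a campus with negligible delays, and that all other delays equal 1. Arrange the campus into directed chains of $\ell$ silos. Let each remote silo receive from the end of one chain and send to the beginning of every chain. A circuit then meets two slow links for every $\ell+1$ arcs, so the cycle time is about $2/\ell$. However, double stochasticity lets a chain carry only one unit of weight per round. There are $q/\ell$ chains, so moving all $N$ units takes about $N\ell/q$ rounds. Throughput calls for long chains, and mixing calls for many chains.

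We prove that this is the only obstruction in any metric network, up to constants. A silo whose median round-trip delay is $r$ needs a chain of about $r/\tau$ silos, and about $K$ silos can share a chain. The trajectories of an optimal design give a fractional packing of such chains. We use it to show that a greedy integral packing meets all demands, although the demands may span many scales. Chains connected as in the example then mix in $O(K)$ rounds.

**Proposition 3.2.** *Consider a metric edge-capacitated network.*

1. *The design computed for $K=N$ mixes in $N$ rounds and has cycle time $O(\alpha)\,\tau^*(\infty)$. In particular, it is an $O(\alpha)$-approximation for MCT.*
2. *Let $F$ be any positive nondecreasing function. One of the designs computed for $K=1,\dots,N$ minimizes $\tau(\mathcal G)\,F(\kappa(A))$, over all designs with finite mixing time, within a factor $O(\alpha)$.*

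In the second statement, $F(\kappa)$ stands for a bound on the number of rounds needed to reach a given accuracy. The list of $N$ designs does not depend on $F$. It can therefore be computed before the gradient noise, the heterogeneity of the data, or the target accuracy is known.

Proposition 3.1 also gives a guarantee relative to the spectral gap. Suppose that some design has cycle time $\tau$ and $\|A-J\|_2\le1-\eta$. By Lemma A.1, we can compute a design with cycle time $O(\alpha\tau)$ that halves the disagreement every $\lceil\ln(2N)/\eta\rceil$ rounds.

Some assumption on the delays is necessary, even without a mixing constraint.

**Proposition 3.3.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate MCT within $N^{1-\varepsilon}$ in edge-capacitated networks with arbitrary positive delays.*

### 3.2 Node-capacitated networks

The overlay of Proposition 3.1 may have large degrees, which would congest the access links. We replace its dense parts by binary trees and a butterfly network [21]. The cost of doing so depends on the geometry of the delays.

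For $i\ne j$ define

$$d(i,j)=\begin{cases}d_c(i,j)&\text{in an edge-capacitated network,}\\ d_c(i,j)+M/C_{\rm UP}(i)+M/C_{\rm DN}(j)&\text{in a node-capacitated network,}\end{cases}$$

and set $d(i,i)=0$. In a metric network $d$ satisfies the triangle inequality, and the round-trip delay $\rho(i,j)=d(i,j)+d(j,i)$ is a symmetric metric. Let $d_{\min}=\min_{i\ne j}d(i,j)$.

We say that the network has *dimension at most $\delta$*, for an integer $\delta\ge1$, if the following holds for every $\Delta\ge16\delta d_{\min}$: a set of silos whose pairwise round-trip delays lie in $(\Delta/4,\Delta]$ has at most $2^\delta$ elements. This is a doubling condition that ignores the smallest scales. Every network has dimension at most $\lceil\log_2N\rceil$.

We call a network *geographic* if $f\le d\le\Lambda f$ on distinct pairs, where $\Lambda$ is a constant and $f=c_0+c_1\,\mathrm{dist}$ is an affine function of the distance on the Earth, with $c_0,c_1\ge0$. This describes silos with comparable hardware and bandwidths whose latencies grow with distance. Geographic networks have constant dimension (Appendix C.4).

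**Proposition 3.4.** *In a metric node-capacitated network of dimension at most $\delta$, for every $K\geq1$, Algorithm 1 computes in polynomial time a design whose in-degrees and out-degrees are at most 128, with*

$$\kappa(A)=O(K+\log N)\qquad\text{and}\qquad\tau(\mathcal G)=O(\alpha+\delta)\,\tau^*(K).$$

*For $K=N$, the cycle time is $O(\alpha+\delta)\,\tau^*(\infty)$.*

The optimum $\tau^*(K)$ is taken over overlays of any degree. The term $\log N$ cannot be avoided by an overlay of bounded degree, because such an overlay has diameter $\Omega(\log N)$.

## 4 Conclusions

In metric edge-capacitated networks, one family of designs attains every point of the trade-off between cycle time and mixing time, up to a constant factor, and the appropriate member can be found in polynomial time. In geographic node-capacitated networks the same holds, up to constants in both quantities, for mixing times of order $\log N$ or more.

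Our constants are large and we have run no experiments, so we make no claim about speed-ups at present-day network sizes. The results concern a fixed overlay, doubly stochastic weights, and a given number of local steps. We leave open whether a constant factor is possible in all metric node-capacitated networks, and whether the logarithm in the comparison with the spectral gap can be removed.

## References

[1] O. Marfoq, C. Xu, G. Neglia, R. Vidal. Throughput-optimal topology design for cross-silo federated learning. NeurIPS, 2020. arXiv:2010.12229.

[2] P. Kairouz et al. Advances and open problems in federated learning. *Foundations and Trends in Machine Learning*, 2021.

[3] J. Wang, G. Joshi. Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms. *JMLR*, 2021.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

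[5] F. Baccelli, G. Cohen, G. J. Olsder, J.-P. Quadrat. *Synchronization and Linearity*. Wiley, 1992.

[6] S. Boyd, P. Diaconis, L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review*, 2004.

[7] J. Wang, A. K. Sahu, Z. Yang, G. Joshi, S. Kar. MATCHA: Speeding up decentralized SGD via matching decomposition sampling. arXiv:1905.09435.

[8] Z. Song, W. Li, K. Jin, L. Shi, M. Yan, W. Yin, K. Yuan. Communication-efficient topologies for decentralized learning with $O(1)$ consensus rate. arXiv:2210.07881.

[9] Y. Huang, T. Sun, T. He. Overlay-based decentralized federated learning in bandwidth-limited networks. arXiv:2408.04705.

[10] T. Nguyen, T. He. Optimizing stochastic gradient push under broadcast communications. arXiv:2604.15549.

[11] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1992.

[12] F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. STOC, 1999.

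[13] K. Jung, D. Shah, J. Shin. Distributed averaging via lifted Markov chains. *IEEE Transactions on Information Theory*, 2010.

[14] *Directed $k$-tour, $k$-stroll, and orienteering: Constant-factor approximations and the effect of time windows.* arXiv:2612.20885, 2026.

[15] N. Garg. Saving an epsilon: A 2-approximation for the $k$-MST problem in graphs. STOC, 2005.

[16] M. Bateni, J. Chuzhoy. Approximation algorithms for the directed $k$-tour and $k$-stroll problems. *Algorithmica*, 2013.

[17] O. Svensson, J. Tarnawski, L. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 2020.

[18] E. Coffman, M. Garey, D. Johnson. Bin packing with divisible item sizes. *Journal of Complexity*, 1987.

[19] S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 1980.

[20] A. Björklund, T. Husfeldt, S. Khanna. Approximating longest directed paths and cycles. ICALP, 2004.

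[21] F. T. Leighton. *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann, 1992.

## Appendix A. Mixing Times and Circuits

The inequality $A^k\ge J/2$ persists as $k$ grows, because $AJ=J$. Also, $\kappa(A)=\kappa(A^\top)$. The following facts are standard.

**Lemma A.1.** *Let $A$ be doubly stochastic. Say that $A^k$ halves $\ell_p$ if $\|A^kx\|_p\le\frac12\|x\|_p$ whenever $\sum_ix_i=0$.*

1. *If $\kappa(A)\le k$, then $A^k$ halves $\ell_p$ for every $p\in[1,\infty]$.*
2. *If $A^k$ halves $\ell_1$ and $\ell_\infty$, then $\kappa(A)\le4k$.*
3. *If $\|A-J\|_2\le1-\eta$ with $\eta>0$, then $\kappa(A)\le\lceil\ln(2N)/\eta\rceil$.*

*Proof.* For (1), write $A^k=(J+A')/2$. The matrix $A'$ is doubly stochastic, so it does not increase any $\ell_p$ norm.

For (2), the matrix $A^{2k}-J=A^{2k}(I-J)$ has norm at most $1/2$ on $\ell_1$ and on $\ell_\infty$. Thus each row and each column of $A^{2k}$ is within total variation distance $1/4$ of uniform. Fix $i,j$, and put $x_u=\min\{1,N(A^{2k})_{iu}\}$ and $y_u=\min\{1,N(A^{2k})_{uj}\}$. Both vectors have average at least $3/4$. Since $x_uy_u\ge x_u+y_u-1$, we get $(A^{4k})_{ij}\ge N^{-2}\sum_ux_uy_u\ge1/(2N)$.

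For (3), the entries of $A^k-J=(A-J)^k$ have absolute value at most $e^{-\eta k}$. ∎

Let $\mu(\mathcal G)=\max_\gamma d(\gamma)/|\gamma|$, with $d$ as in Section 3.2. Let $\mu^*(K)$ be the minimum of $\mu(\mathcal G)$ over designs with $\kappa(A)\le K$. A closed walk decomposes into circuits, so a closed walk of $\mathcal G$ with $n$ arcs has delay at most $n\mu(\mathcal G)$.

In an edge-capacitated network,

$$\tau(\mathcal G)=\max\{\tau_0,\mu(\mathcal G)\}.\tag{1}$$

In a node-capacitated network, if all in-degrees and out-degrees are at most $D$, then $d/3\le d_o\le Dd$ on every arc. Hence

$$\max\{\tau_0,\mu(\mathcal G)/3\}\le\tau(\mathcal G)\le\max\{\tau_0,D\mu(\mathcal G)\}.\tag{2}$$

**Lemma A.2.** *Let $(\mathcal G,A)$ be a design with finite mixing time in a metric network. Let $\mathcal G^j$ be the overlay formed by the arcs that $A^j$ uses. Then $\kappa(A^j)\le\lceil\kappa(A)/j\rceil$ and $\mu(\mathcal G^j)\le j\mu(\mathcal G)$.*

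*Proof.* The first bound follows from the definition. For the second, replace each arc of a circuit $\gamma$ of $\mathcal G^j$ by a path of $\mathcal G$ with at most $j$ arcs. By the triangle inequality the delay does not decrease. The result is a closed walk of $\mathcal G$ with at most $j|\gamma|$ arcs. ∎

## Appendix B. The Approximation Algorithm

If $N<128$, we return the complete overlay with $A=J$. Any two silos lie on a closed walk with at most $2N$ arcs in any overlay. Thus all delays are at most $2N\mu^*(K)$, and Propositions 3.1, 3.2, and 3.4 follow from (1) and (2). From now on $N\ge128$.

In a node-capacitated network we first replace $K$ by $\max\{K,\lceil\log_2N\rceil\}$. This does not increase $\tau^*(K)$. Throughout, the powers of two are $1,2,4,\dots$

**Radii and center.** Let $r_v$ be the smallest radius for which the ball $\{u:\rho(v,u)\le r_v\}$ contains more than $N/2$ silos. Then $r_v>0$, and at least $N/2$ silos $u$ satisfy $\rho(v,u)\ge r_v$. Number the silos $v_1,\dots,v_N$ by nonincreasing radius, and let $c=v_N$. Any two of these balls intersect, so

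$$\rho(c,v)\le r_c+r_v\le2r_v.\tag{3}$$

For a sequence $Q=(q_1,\dots,q_\ell)$ of distinct silos, write $|Q|=\ell$ and

$$\operatorname{len}(Q)=d(c,q_1)+\sum_{i<\ell}d(q_i,q_{i+1})+d(q_\ell,c).$$

By the triangle inequality, $\operatorname{len}$ does not increase when we pass to a subsequence, and it is subadditive under concatenation.

Given a set $U$ of at least $\sigma$ silos, we can find a sequence of $\sigma$ silos of $U$ whose $\operatorname{len}$ is within a factor $\alpha$ of the minimum. To do so, run the $k$-tour algorithm on $U$ with an additional copy of $c$ as the root and $k=\sigma+1$, and shortcut the result.

**Number of chains.** Let $B$ be the largest power of two not exceeding $\max\{1,N/(128K)\}$. Put $m=N/B$ and $g=\lfloor m/2\rfloor$. Then

$$128\le m<256K,\qquad m\ge\min\{K,N\},\qquad m\ge128K\ \text{ if }B\ge2.\tag{4}$$

> **Algorithm 1.**
>
> 1. For $\theta=d_{\min},2d_{\min},4d_{\min},\dots$, measure all delays in units of $\theta$ and attempt (a)–(c) from scratch. Stop at the first attempt that does not fail.
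>
>    (a) *Demands.* Let $\lambda(v)$ be the least power of two that is at least $r_v/12$. Put $\lambda_b=\lambda(v_{(b-1)g+1})$ for $b=1,\dots,B$. Fail if $\lambda_1>\min\{K,N\}$.
>
>    (b) *Pieces.* Take the powers of two $\sigma\le\min\{K,N\}$ in increasing order. For each, while the $k$-tour algorithm finds a sequence of $\sigma$ unused silos with $\operatorname{len}\le36\alpha\sigma$, declare it a *piece* and mark its silos used.
>
>    (c) *Chains.* List the pieces by nonincreasing size. For $b=1,\dots,B$, concatenate the next pieces of the list until they contain at least $\lambda_b$ silos, and call the result $Q'_b$. Fail if the pieces run out.
>
> 2. Let the *chain* $Q_b$ consist of the first $\lceil|Q'_b|/64\rceil$ silos of $Q'_b$.
> 3. In an edge-capacitated network, build the dense wiring $P$ and return $A=(P^\top)^{2^{14}}$. In a node-capacitated network, build the sparse wiring $P$ and return $A=P^\top$. The overlay consists of the arcs that $A$ uses.

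We describe each wiring as a circulation, with flow $P(u,v)$ on the arc $(u,v)$ and total flow $p_v\le1$ through each silo $v$. Setting $P(v,v)=1-p_v$ makes $P$ doubly stochastic. The first silo of $Q_b$ is its *gate* $a_b$. In both wirings, one unit flows along each chain.

**Dense wiring.** List the silos outside the chains in the order $v_1,v_2,\dots$ Cut the list into consecutive *groups* $\mathcal V_1,\dots,\mathcal V_B$ whose sizes differ by at most one. All these silos are called *holders*. The last silo of $Q_b$ sends $1/|\mathcal V_b|$ to each holder in $\mathcal V_b$. Each such holder sends $1/(B|\mathcal V_b|)$ to every gate.

The sparse wiring is described in Appendix C.4.

## Appendix C. Proofs

### C.1 Proof of Proposition 3.1

The first lemma extracts a fractional packing of cheap sequences from an arbitrary design. It is the only place where we use the optimal design.

**Lemma C.1.** *Suppose that some design has $\mu(\mathcal G)\le1$ and $\kappa(A)\le K$. Then each silo $v$ has a random sequence $W_v$ of distinct silos that always satisfies*

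$$2\le|W_v|\le K+1,\qquad r_v\le2|W_v|,\qquad\operatorname{len}(W_v)\le6|W_v|,$$

*and $\sum_v\Pr[x\in W_v]\le16K$ for every silo $x$.*

*Proof.* The Markov chain $P=A^\top$ moves along the arcs of $\mathcal G$ or stays in place, and $P^K\ge J/2$. For a trajectory $\omega=(\omega_0,\dots,\omega_K)$, put $P(\omega)=\prod_{t=1}^KP(\omega_{t-1},\omega_t)$. Double stochasticity gives

$$\sum_{\omega:\ \omega_t=x}P(\omega)=1\qquad\text{for all }t\text{ and }x.\tag{5}$$

Given $v$, choose $u$ uniformly among the silos with $\rho(v,u)\ge r_v$. There are at least $N/2$ of them, and $u\ne v$. Choose an outward trajectory $\omega$ from $v$ to $u$ with probability $P(\omega)/P^K(v,u)$. Choose a return trajectory from $u$ to $v$ in the same way.

A given $\omega$ can be the outward trajectory only for $v=\omega_0$. It is then chosen with probability at most $(2/N)\cdot2N\cdot P(\omega)=4P(\omega)$. The same bound holds for return trajectories, with $v=\omega_K$. By (5), the sum over $v$ of the probability that one of the two trajectories visits $x$ is at most $8(K+1)\le16K$.

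Erase loops in the two trajectories. This leaves two elementary paths of $\mathcal G$, with $n_1$ and $n_2$ arcs, where $1\le n_1,n_2\le K$. Let $W_v$ be the sequence of silos of the path with more arcs, so that $n_1+n_2\le2|W_v|$. Together the paths form a closed walk through $v$ and $u$. Its delay is at least $r_v$ and at most $n_1+n_2$, so $r_v\le2|W_v|$.

Finally, go from $c$ to $v$, follow this closed walk, and return to $c$. Shortcutting and (3) give $\operatorname{len}(W_v)\le2r_v+n_1+n_2\le6|W_v|$. ∎

Step 1(c) is a next-fit rule with divisible sizes, as in bin packing [18]. If it fails, we read off prices on the silos that contradict Lemma C.1.

**Lemma C.2.** *An attempt with $\theta\ge\mu^*(K)$ does not fail.*

*Proof.* In units of $\theta$, Lemma C.1 applies.

*Each $W_v$ meets many small pieces.* Fix an outcome of $W_v$. Let $\sigma$ be the least power of two that is at least $|W_v|/6$. Either $\sigma=1$ or $|W_v|>3\sigma$, so in both cases $|W_v|\ge3\sigma-1$. Also $\sigma\ge r_v/12$. Therefore

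$$\lambda(v)\le\sigma\le|W_v|-1\le\min\{K,N\}.$$

In particular, Step 1(a) does not fail, and Step 1(b) processes the size $\sigma$.

Every subsequence of $W_v$ has $\operatorname{len}\le36\sigma$. Hence fewer than $\sigma$ silos of $W_v$ are unused when the size $\sigma$ has been processed, since otherwise another piece would have been found. So at least $|W_v|-\sigma+1\ge2\sigma$ silos of $W_v$ lie in pieces of size at most $\sigma$.

*A lower bound on the total price.* Let $\phi$ be any positive function on the powers of two such that $\phi(z)$ is nondecreasing and $\phi(z)/z$ is nonincreasing. Give each silo in a piece of size $z$ the price $\phi(z)/z$, and give unused silos the price 0. Let $Y$ be the total price of all silos.

By the previous paragraph, every outcome of $W_v$ has price at least $2\phi(\sigma)\ge2\phi(\lambda(v))$. Applying this to $v_1$, and then summing expectations over all $v$, we obtain

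$$\phi(\lambda_1)\le Y/2,\qquad\sum_v\phi(\lambda(v))\le8KY.$$

If $B\ge2$, then $g\ge16K$ by (4). For $b\ge2$, each of the $g$ silos $v_{(b-2)g+1},\dots,v_{(b-1)g}$ has $\lambda(v)\ge\lambda_b$. Thus $\sum_{b\ge2}\phi(\lambda_b)\le8KY/g\le Y/2$. For every $B$ we conclude that

$$\sum_{b=1}^B\phi(\lambda_b)\le Y.\tag{6}$$

*Choosing the prices.* Suppose that Step 1(c) fails at the index $b^*$. Then every piece has been assigned to an index $b\le b^*$, and $b^*$ has received fewer than $\lambda_{b^*}$ silos.

Call $b$ *oversized* if its first piece has size $\sigma_b>\lambda_b$. That piece is then its only one. Any other index $b$ receives at most $\lambda_b$ silos. Indeed, before a piece is added, the current total and $\lambda_b$ are distinct multiples of the size of that piece.

Define $\phi(1)=1$ and

$$\phi(2z)=\begin{cases}\phi(z)&\text{if }\lambda_b\le z<\sigma_b\text{ for some oversized }b,\\2\phi(z)&\text{otherwise.}\end{cases}$$

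This function has the two monotonicity properties. The piece of an oversized index $b$ has price $\phi(\sigma_b)=\phi(\lambda_b)$.

Now take a piece of size $\sigma$ assigned to an index $b'$ that is not oversized, and a power of two $z$ with $\sigma\le z<\lambda_{b'}$. An oversized $b<b'$ has $\lambda_b\ge\lambda_{b'}>z$. An oversized $b>b'$ has $\sigma_b\le\sigma\le z$. So $\phi(2z)=2\phi(z)$ for all such $z$, and every silo assigned to $b'$ has price $\phi(\lambda_{b'})/\lambda_{b'}$.

It follows that each index $b$ receives total price at most $\phi(\lambda_b)$, with strict inequality for $b^*$. Hence $Y<\sum_b\phi(\lambda_b)$, contradicting (6). ∎

Since $d_{\min}\le\mu^*(K)\le\max_{i,j}d(i,j)$, the algorithm stops after polynomially many attempts, with

$$d_{\min}\le\theta\le2\mu^*(K).\tag{7}$$

In the analysis of the two wirings we measure delays in units of this $\theta$.

Each $Q'_b$ is a single piece or has exactly $\lambda_b$ silos. Hence $\lambda_b\le|Q'_b|\le\min\{K,N\}\le m$. Subadditivity gives $\operatorname{len}(Q'_b)\le36\alpha|Q'_b|$. The chains are therefore disjoint and nonempty, and they satisfy

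$$|Q_b|\le\frac m{32},\qquad\operatorname{len}(Q_b)\le2304\,\alpha|Q_b|,\qquad r_{v_i}\le768\,|Q_b|\quad\text{for all }i>(b-1)g.\tag{8}$$

The next lemma bounds the mixing time of both wirings.

**Lemma C.3.** *Let $P$ be doubly stochastic and put $p_v=1-P(v,v)$. Suppose that there are $B=N/m$ gates, with $m\ge128$, and a disjoint set of holders, such that:*

- *(M1) Every holder has $1/(2m)\le p_v\le2/m$.*
- *(M2) There is a random variable $Z\ge 0$ with $\mathbb EZ\le m/8$ that stochastically dominates the time to reach a holder from any silo.*
- *(M3) After leaving a holder, the Markov chain $P$ meets a gate before any holder. This gate is uniform and independent of the travel time, and the law of the travel time is the same for all holders.*
- *(M4) From any silo, the Markov chain $P^\top$ reaches a gate in expected time at most $3m$.*

*Then $\kappa(P)\le64m$.*

*Proof.* Start $P$ at any silo $u$. Put $T=\lceil m/2\rceil$, so that $\Pr[Z>T]\le1/4$, and fix $t\ge T$. If the state at time $t$ is not a holder, there are two possibilities.

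- No holder has been visited. This has probability at most $1/4$.
- The last visit to a holder was at time $t-j$ for some $j\ge1$. This has probability at most $\sum_{j\ge1}(2/m)\Pr[Z\ge j]\le1/4$.

So the state at time $t$ is a holder with probability at least $1/2$. By (M1), a holder is left between times $t$ and $t+1$ with probability at least $1/(4m)$.

After a holder is left, let $\Theta\ge0$ be the number of further steps needed to reach a gate. By (M2) and (M3), $\Pr[\Theta\le T]\ge3/4$. Let $t\ge2T+1$ and let $a$ be a gate. Splitting according to the last visit to a holder, at time $t-j-1$, gives

$$P^t(u,a)\ge\sum_{j=0}^T\frac1{4m}\Pr[\Theta=j]\,\frac1B\ge\frac3{16N}.\tag{9}$$

For any silo $v$, let $h_j(a,v)$ be the total weight under $P$ of the $j$-step trajectories from the gate $a$ to $v$ that visit no gate after time 0. This is also the probability that $P^\top$, started at $v$, first reaches a gate at time $j$ and does so at $a$. By (M4) and Markov's inequality, $\sum_{j\le6m}\sum_ah_j(a,v)\ge1/2$.

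Take $k=\lfloor8m\rfloor$, so that $k-6m\ge2T+1$. Splitting according to the last visit to a gate and using (9), we get

$$P^k(u,v)\ge\sum_{j\le6m}\sum_aP^{k-j}(u,a)\,h_j(a,v)\ge\frac3{32N}.$$

Thus $P^k=\frac3{32}J+\frac{29}{32}P'$ with $P'$ doubly stochastic. Consequently $P^{8k}\ge\big(1-(29/32)^8\big)J\ge J/2$. ∎

*Proof of Proposition 3.1.* Consider the dense wiring, and let $\mathcal G$ be its overlay. The chains contain between $B$ and $N/32$ silos in total, so every group has between $0.95m$ and $m$ silos. In particular, every $v_i\in\mathcal V_b$ has $i>(b-1)g$. By (3) and (8),

$$\rho(c,v)\le R_b:=1536\,|Q_b|\qquad\text{for all }v\in\mathcal V_b.\tag{10}$$

*Mixing time.* A holder in $\mathcal V_b$ has $p_v=1/|\mathcal V_b|$, which gives (M1). Condition (M2) holds with the constant $Z=m/32$. A holder is left directly for a uniform gate, which gives (M3). Before it reaches a gate, $P^\top$ crosses at most one holder and one chain, which gives (M4). By Lemma C.3 and (4), $\kappa(P)\le64m\le2^{14}K$.

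*Cycle time.* Every circuit of $\mathcal G$ is a cyclic sequence of *laps*. A lap starts at a gate $a_b$, follows $Q_b$ to its last silo $q$, visits a holder $v\in\mathcal V_b$, and ends at a gate $a_{b'}$. Its last two arcs have total delay at most

$$d(q,c)+\rho(c,v)+d(c,a_{b'}).$$

Charge the term $d(c,a_{b'})$ to the next lap. By (8) and (10), a lap through $Q_b$ is then charged at most

$$\operatorname{len}(Q_b)+\rho(c,v)=O(\alpha)\,|Q_b|,$$

and it has $|Q_b|+1$ arcs. Returning to the original units and using (7), we obtain $\mu(\mathcal G)=O(\alpha)\mu^*(K)$.

By Lemma A.2, the power returned by the algorithm mixes in $K$ rounds, and $\mu$ grows by a factor of at most $2^{14}$. Equation (1) completes the proof. ∎

### C.2 Proof of Proposition 3.2

For all $K\ge N$ we have $B=1$ and $\min\{K,N\}=N$. The algorithm thus performs the same computation for all these values of $K$. Proposition 3.1 with $K=N$ bounds the mixing time of its output by $N$. The same proposition with $K$ large bounds the cycle time by $O(\alpha)\tau^*(\infty)$. This proves the first statement.

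Now let $(\mathcal G',A')$ be any design with finite mixing time, and take $K=\min\{\kappa(A'),N\}$. The design computed for $K$ has mixing time at most $\kappa(A')$ and cycle time $O(\alpha)\tau(\mathcal G')$. The second statement follows because $F$ is nondecreasing. ∎

### C.3 Proof of Proposition 3.3

Given a digraph $\mathcal H$ on $n$ vertices with distinct terminals $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [19]. The same problem underlies the hardness of long directed paths [20].

Put $L=n^{\lceil2/\varepsilon\rceil}$. The silos are the vertices of $\mathcal H$ together with $z,y_1,\dots,y_L$, so $N=n+L+1$. Computation times are zero. The following arcs have delay 1:

- the arcs of $\mathcal H$;
- the arcs of the path $t_1,y_1,\dots,y_L,s_2$;
- the arc $(z,s_1)$;
- the arcs $(t_2,u)$ and $(u,s_1)$ for every nonterminal vertex $u$ of $\mathcal H$.

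The arc $(t_2,z)$ has delay $L$. All remaining arcs have delay $NL$.

Suppose that the two paths exist. With $y_1,\dots,y_L$ and $z$ they form a circuit of mean delay at most 2. Add the arcs $(t_2,u)$ and $(u,s_1)$ for each silo $u$ outside it. The result is strongly connected, and all its other elementary circuits have mean delay 1. So $\tau^*(\infty)\le2$.

Suppose that they do not exist. An overlay with an arc of delay $NL$ has cycle time at least $L$. In any other overlay, take an elementary circuit through $z$. It leaves $t_2$ only for $z$ and enters $s_1$ only from $z$. If it contained some $y_i$, it would contain the whole path $t_1,y_1,\dots,y_L,s_2$, and its two remaining portions would be the required paths in $\mathcal H$. So it has at most $n+1$ arcs, and $\tau^*(\infty)\ge L/(n+1)$.

The ratio between the two cases is at least $L/(2n+2)$, which exceeds $N^{1-\varepsilon}$ for large $n$. ∎

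### C.4 Proof of Proposition 3.4

Lemmas C.1–C.3 and the bounds (7) and (8) use only the triangle inequality for $d$, so they remain valid. We again work in units of $\theta$, where $d_{\min}\le1$. The following lemma places trees and butterflies so that most of their arcs are short.

**Lemma C.4.** *Let $S$ be a set of silos of $\rho$-diameter at most $\Delta$, and let $2^h\le|S|/2$. In polynomial time we can assign distinct silos of $S$ to the strings of $\{0,1\}^h$ so that two strings with a common prefix of length $t$ receive silos at round-trip delay at most $\epsilon_t\Delta+16\delta$, where $\sum_{t\ge0}\epsilon_t\le8\delta$.*

*Proof.* For $i\ge0$, put

$$j_i=\delta+i+2,\qquad t_i=j_0+\dots+j_{i-1},\qquad\Delta_i=\max\{2^{-i}\Delta,16\delta\}.$$

Let $I$ be the largest index with $t_I\le h$. Set $n_I=2^{h-t_I}$, and $n_i=(2^{j_i}+2^\delta)n_{i+1}$ for $i<I$. Then

$$n_0=2^h\prod_{i<I}(1+2^{-i-2})\le 2^he^{1/2}\le|S|.$$

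For $i=0,\dots,I$ we construct disjoint sets $S_z$, indexed by the strings $z$ of length $t_i$, each of size $n_i$ and diameter at most $\Delta_i$. For $i=0$, take any $n_0$ silos of $S$.

Given $S_z$ with $i<I$, greedily choose a maximal subset whose pairwise round-trip delays exceed $\Delta_i/4$. It has at most $2^\delta$ elements, by the definition of dimension. Assigning each silo of $S_z$ to a nearest chosen element gives at most $2^\delta$ cells of diameter at most $\Delta_i/2\le\Delta_{i+1}$. Cut each cell into blocks of $n_{i+1}$ silos and discard the remainder. Fewer than $2^\delta n_{i+1}$ silos are discarded, so at least $2^{j_i}$ blocks remain. Assign one to each extension of $z$ by $j_i$ bits.

At level $I$, assign the silos of $S_z$ to the extensions of $z$ of length $h$. The claim holds with $\epsilon_t=2^{-i}$ for $t_i\le t<t_{i+1}$, because

$$\sum_{t}\epsilon_t=\sum_{i\ge0}(\delta+i+2)2^{-i}=2\delta+6\le8\delta.\qquad∎$$

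If $\delta$ is not known, we try $\delta=1,2,\dots,\lceil\log_2N\rceil$ until all the greedy subsets have at most $2^\delta$ elements.

**Sparse wiring: the butterfly.** Write $B=2^h$ and identify the indices $b$ with the strings of $\{0,1\}^h$. We have $h+1\le m/128$. For $B=1$ this follows from $N\ge128$. For $B\ge2$ it follows from $h+1\le\log_2N\le K$ and (4).

Let $S$ consist of the silos outside the chains with $\rho(c,v)\le r_c$. Then $|S|\ge N/2-N/32$, and $S$ has diameter at most $2r_c$. Apply Lemma C.4 to $S$ with strings of length $h+\lceil\log_2(h+1)\rceil$. This is allowed, because there are at most $2(h+1)B\le N/64$ such strings. For $0\le t\le h$, let $x(b,t)$ be the silo whose string is $b$ followed by the binary expansion of $t$.

For $1\le t\le h$, the silo $x(b,t-1)$ sends $1/2$ to each of the two silos $x(b',t)$ such that $b'$ agrees with $b$ outside bit $t$. The silo $x(b,h)$ sends 1 to the gate $a_b$.

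**Sparse wiring: the trees.** Cut the silos outside the chains and the butterfly into consecutive groups $\mathcal V_1,\dots,\mathcal V_B$ as before. We have removed between $B$ and $N/32+N/128$ silos. Each group therefore still has between $0.95m$ and $m$ silos, and (10) still holds.

Let $e$ be the largest integer with $2^e\le m/64$. Apply Lemma C.4 to each $\mathcal V_b$, with $\Delta=2R_b$ and strings of length $e+2$. For a string $z$ of length $t\le e$, let $\mathrm{out}_b(z)$ and $\mathrm{in}_b(z)$ be the silos of the strings $z\,1\,0^{e-t}\,0$ and $z\,1\,0^{e-t}\,1$. These silos are distinct. They form two complete binary trees of depth $e$, which together use fewer than $2^{e+2}\le m/16$ silos.

The other silos of $\mathcal V_b$ are its holders. Their number is between $0.88m$ and $m$. Distribute them as evenly as possible among the $2^e$ strings $z$ of length $e$, and let $n_z$ be the number that $z$ receives. Since $m/128<2^e\le m/64$,

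$$n_z\le128,\qquad m/2\le2^en_z\le2m.\tag{11}$$

The remaining flows are as follows.

- The last silo of $Q_b$ sends 1 to the root of the out-tree.
- Each internal silo of the out-tree divides its flow equally between its two children.
- Each leaf $\mathrm{out}_b(z)$ divides its flow equally among the $n_z$ holders of $z$, which pass it to $\mathrm{in}_b(z)$.
- Each silo of the in-tree passes its flow to its parent, and the root sends 1 to $x(b,0)$.

This is a circulation, and all in-degrees and out-degrees are at most 128. Silos of the chains and of the butterfly have $p_v=1$. A tree silo at depth $t$ has $p_v=2^{-t}$. A holder of $z$ has $p_v=1/(2^en_z)$.

*Proof of Proposition 3.4.* Let $\mathcal G$ be the overlay of the sparse wiring.

*Mixing time.* Condition (M1) is (11). The time to cross a tree is a sum of independent geometric variables with means $1,2,\dots,2^e$, whichever branch is taken. Let $Z$ be the sum of two independent such times, plus $h+1+m/32$. It dominates the time to reach a holder, and

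$$\mathbb EZ\le\frac m{16}+\frac m{128}+\frac m{32}\le\frac m8.$$

This gives (M2).

After leaving a holder, the Markov chain crosses an in-tree and then the butterfly. All in-trees have the same depth. The butterfly takes a fixed number of steps and resamples each bit of the index uniformly. This gives (M3).

The matrix $P^\top$ has the same diagonal as $P$. Before it reaches a gate, it crosses at most the butterfly, two trees, one holder, and one chain. The expected time is at most $2m+m/8$, which gives (M4).

By Lemma C.3, $\kappa(P)\le2^{14}K$. In terms of the original value of $K$, this is $O(K+\log N)$.

*Cycle time.* Every circuit is again a cyclic sequence of laps from gate to gate. Consider a lap from $a_b$ to $a_{b'}$ with $n\ge|Q_b|$ arcs, and let $q$ be the last silo of $Q_b$. All silos of $\mathcal V_b$ are within round-trip delay $R_b$ of $c$. So are the silos of the butterfly, because $r_c$ is the smallest radius and thus $r_c\le R_b$ by (8).

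After $Q_b$, the lap contains three paths, one in each tree and one in the butterfly. An arc between depths $t$ and $t+1$ of a tree joins strings with a common prefix of length $t$. So does an arc between layers $t$ and $t+1$ of the butterfly. By Lemma C.4, each of the three paths has delay at most $16\delta R_b$, plus $16\delta$ for each of its arcs.

Five arcs of the lap remain: from $q$ to the out-tree, into and out of the holder, from the in-tree to the butterfly, and from the butterfly to $a_{b'}$. Bounding each by a detour through $c$, their total delay is at most $d(q,c)+8R_b+d(c,a_{b'})$. Charge the last term to the next lap. The lap is then charged at most

$$\operatorname{len}(Q_b)+(48\delta+8)R_b+16\delta n=O(\alpha+\delta)\,n.$$

In the original units, (7) gives $\mu(\mathcal G)=O(\alpha+\delta)\mu^*(K)$. Applying (2) to the optimal design, and to ours with $D=128$, gives $\tau(\mathcal G)=O(\alpha+\delta)\tau^*(K)$. As in Appendix C.2, the computation is the same for all $K\ge N$, which proves the last statement. ∎

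**Geographic networks have constant dimension.** Suppose that $f\le d\le\Lambda f$, where $f=c_0+c_1\,\mathrm{dist}$. Then $d_{\min}\ge c_0$. Let $\delta\ge\Lambda$ and $\Delta\ge16\delta d_{\min}$. If $\Delta/4<\rho(i,j)\le\Delta$, then

$$\frac{\Delta}{16\Lambda}\le\frac{\Delta}{8\Lambda}-c_0<c_1\,\mathrm{dist}(i,j)\le\frac\Delta2.$$

So the pairwise distances of such silos lie within a factor $8\Lambda$ of one another. By comparing areas of spherical caps, there are $O(\Lambda^2)$ of them. The network therefore has dimension $O(\Lambda)$.
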